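# A short convergence proof for the Yuan–Lu–Wei conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Yuan, Lu and Wei for their modified Polak–Ribière–Polyak method, over the whole original range of parameters. It rests on one inequality, $\|d_k+g_k\|\le\theta\|g_k\|$ with a fixed $\theta<1$, which has the following consequences: (i) the sufficient descent and trust region properties hold for any steplengths; (ii) if the objective is bounded below and its gradient is Lipschitz continuous on the initial level set, the weak Wolfe–Powell steplengths are bounded away from zero and $\sum\|g_k\|^2<\infty$, so that the Zoutendijk condition is a by-product and not a tool; (iii) with the same line search, the iterates converge R-linearly for twice continuously differentiable, uniformly convex objectives. The argument also closes two gaps in the original proof.

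*MSC:* 65K05

*Keywords:* Conjugate gradient method; Sufficient descent; Wolfe–Powell line search; Global convergence; Relative error

## 1. Introduction

Consider the problem

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

where $f:\Re^n\to\Re$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method for (1.1) starts from $d_0=-g_0$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.2}$$

The steplength $\alpha_k>0$ is commonly required to meet the weak Wolfe–Powell (WWP) conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.4}$$

with $0<\delta<1/2$ and $\delta<\sigma<1$.

The Polak–Ribière–Polyak (PRP) scalar [1,2] is

$$\beta_k^{PRP}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2}. \tag{1.5}$$

Powell [3] showed that it can fail on nonconvex functions, and many modifications have been studied since (see [4–6]). Yuan, Lu and Wei [7] keep (1.5) when it is small enough and otherwise switch to a second formula. Their Lemma 3.1 states that, for some constants $c,c_1>0$ and independently of the line search,

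$$g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\le c_1\|g_k\|. \tag{1.6}$$

Their main result, Theorem 3.1, states that the WWP search gives the Zoutendijk condition [8] and $\|g_k\|\to0$ under Assumption 3.1 below. Their Theorem 3.2 adds a linear rate for smooth uniformly convex functions.

The proof in [7] establishes each inequality of (1.6) separately for each formula, with an inner induction for the second formula. It then derives the Zoutendijk condition and combines it with (1.6). We know of no other proof for this algorithm. The shortest related analysis known to us is that of Kamandi and Amini [9], who take $\beta_k=\tau\|g_{k+1}\|/\|d_k\|$ with $0<\tau<1$ and use Armijo backtracking. They too pass through both inequalities of (1.6) and a Zoutendijk-type lemma. Kimiaei and Babaie-Kafaki [10] enforce (1.6) by projecting $\beta_k$ onto an admissible interval. Neither result covers the method of [7], whose second formula has no built-in control of $|\beta_k|\|d_k\|$.

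This note replaces the pair (1.6) by the single inequality

$$\|d_k+g_k\|\le\theta\|g_k\|,\qquad 0<\theta<1. \tag{1.7}$$

The change shortens both halves of the proof.

(i) Inequality (1.7) passes from $k$ to $k+1$ in one line, whichever formula is used.

(ii) Its square is a lower bound for $-g_k^Td_k$ with two terms. One term bounds the steplength from below, and the other bounds the decrease of $f$ from below. No angle estimate or Zoutendijk lemma is needed.

The ingredients are classical. Condition (1.7) is the relative error model for gradient methods (see [11–13]), and the directions of [9] satisfy it by construction. Squaring such a condition is a device of Byrd, Chin, Nocedal and Wu [14], who measure the error relative to the approximate gradient. Bounding the steplength by means of (1.4) goes back to Wolfe [15] and Zoutendijk [8], and the passage from gradient decrease to a linear rate is due to Polyak [16]. Our contribution is the observation that the method of [7] preserves (1.7), and the short proof that results.

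Section 2 recalls the algorithm, and Section 3 contains the complete analysis. Section 4 discusses the two gaps in the original proof, with an example. Section 5 concludes.

## 2. Algorithm

The method of [7] is the following.

**Algorithm 1.**

Step 0: Take $x_0\in\Re^n$, $0<\delta<1/2$, $\delta<\sigma<1$, $\mu_1>4$ and $\mu_2>1$. Put $d_0=-g_0$ and $k=0$.

Step 1: Stop if $g_k=0$. Otherwise find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.3) and (1.4).

Step 2: Put $\beta_k=\beta_k^{PRP}$ if

$$|\beta_k^{PRP}|\le\frac{\|g_{k+1}\|}{\mu_2\max\{\|g_k\|,\|d_k\|\}}. \tag{2.1}$$

Otherwise, with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, put

$$\beta_k=\frac{g_{k+1}^T\left(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\right)}{\mu_1\max\{\|g_k\|\|g_{k+1}\|,\,|s_k^Ty_k|\}}. \tag{2.2}$$

Step 3: Put $d_{k+1}=-g_{k+1}+\beta_kd_k$, increase $k$ by one, and return to Step 1.

**Remark.** (i) In [7] the requirement on $\mu_1$ is $\mu_1>2c_0/(c_0-1)$ for some $c_0\in(1,2)$. This is equivalent to $\mu_1>4$, and $c_0$ appears nowhere else in the algorithm.

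(ii) The practical stopping test $\|g_k\|\le\varepsilon$ only truncates the sequence. As in [7], we analyze the untruncated sequence and suppose that $g_k\ne0$ for all $k$.

## 3. Properties and convergence analysis

Throughout this section,

$$\theta=\max\left\{\frac1{\mu_2},\frac4{\mu_1}\right\}\in(0,1).$$

**Lemma 3.1.** *For any steplengths, the directions of Algorithm 1 satisfy (1.7) for all $k\ge0$. Equivalently,*

$$-2g_k^Td_k\ge\|d_k\|^2+(1-\theta^2)\|g_k\|^2. \tag{3.1}$$

*In particular, (1.6) holds with $c=(1-\theta^2)/2$ and $c_1=2$.*

**Proof.** For $k=0$ the left side of (1.7) is zero. Suppose that (1.7) holds for $k$, so that $\|d_k\|\le2\|g_k\|$. The numerator of (2.2) is at most $2\|g_{k+1}\|^2$ in absolute value, and its denominator is at least $\mu_1\|g_k\|\|g_{k+1}\|$. Together with (2.1), this gives

$$\|d_{k+1}+g_{k+1}\|=|\beta_k|\|d_k\|\le\max\left\{\frac1{\mu_2},\frac{2\|d_k\|}{\mu_1\|g_k\|}\right\}\|g_{k+1}\|\le\theta\|g_{k+1}\|.$$

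This completes the induction. Squaring (1.7) yields (3.1). □

The hypotheses for global convergence are those of [7].

**Assumption 3.1.** (i) $f$ is bounded below on $\Re^n$.

(ii) There is a constant $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in an open convex set containing $\Omega=\{x: f(x)\le f_0\}$.

**Theorem 3.1.** *Let Assumption 3.1 hold, and put $\kappa=\delta(1-\sigma)(1-\theta^2)/(4L)$. Then Algorithm 1 satisfies, for all $k\ge0$,*

$$\alpha_k\ge\frac{1-\sigma}{2L},\qquad f_k-f_{k+1}\ge\kappa\|g_k\|^2. \tag{3.2}$$

*Consequently,*

$$\sum_{k=0}^\infty\frac{(g_k^Td_k)^2}{\|d_k\|^2}\le\sum_{k=0}^\infty\|g_k\|^2\le\frac{f_0-\inf f}{\kappa}<+\infty, \tag{3.3}$$

*so the Zoutendijk condition holds and $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** By (3.1), $g_k^Td_k<0$. Hence $d_k\neq0$, and (1.3) keeps all iterates in $\Omega$. The Lipschitz condition, (1.4) and the first term on the right of (3.1) give

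$$L\alpha_k\|d_k\|^2\ge(g_{k+1}-g_k)^Td_k\ge-(1-\sigma)g_k^Td_k\ge\frac{1-\sigma}{2}\|d_k\|^2,$$

which is the bound on $\alpha_k$. Now (1.3) and the second term on the right of (3.1) give

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k\ge\delta\cdot\frac{1-\sigma}{2L}\cdot\frac{1-\theta^2}{2}\|g_k\|^2=\kappa\|g_k\|^2.$$

Summing over $k$ proves the second inequality of (3.3). The first is the Cauchy–Schwarz inequality. □

**Remark.** (i) The proof uses the Lipschitz condition only between points of $\Omega$.

(ii) Step 1 can always be carried out when $f$ is bounded below, by the usual argument. The function $\varphi(\alpha)=f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ has $\varphi'(0)<0$ and tends to $+\infty$ as $\alpha\to+\infty$. Its minimum over $[0,+\infty)$ is therefore attained at some $\alpha>0$. At that point $\varphi(\alpha)\le\varphi(0)$ is (1.3), and $\varphi'(\alpha)=0$ implies (1.4) because $\delta<\sigma$.

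The linear rate also follows from (3.2).

**Theorem 3.2.** *Let $f$ be twice continuously differentiable and uniformly convex, that is, $y^T\nabla^2f(x)y\ge m\|y\|^2$ for some $m>0$ and all $x,y\in\Re^n$. Then $f$ has a unique minimizer $x^*$, and there is a constant $q\in(0,1)$ such that the iterates of Algorithm 1 satisfy*

$$f_k-f(x^*)\le q^k\,(f_0-f(x^*)),\qquad \|x_k-x^*\|\le\sqrt{\frac{2(f_0-f(x^*))}{m}}\;q^{k/2}.$$

**Proof.** By Taylor's theorem,

$$f(y)\ge f(x)+g(x)^T(y-x)+\frac m2\|y-x\|^2,\qquad x,y\in\Re^n. \tag{3.4}$$

Thus $\Omega$ is compact and $f$ has a unique minimizer $x^*$. Assumption 3.1 holds on any open ball containing $\Omega$, where $L\ge m$ is the maximum of $\|\nabla^2f\|$ on the closure of the ball.

Apply (3.4) first with $x=x^*$ and $y=x_k$. Then apply it with $x=x_k$, minimizing both sides over $y$. The results are

$$\frac m2\|x_k-x^*\|^2\le f_k-f(x^*)\le\frac{\|g_k\|^2}{2m}. \tag{3.5}$$

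By (3.2) and the right inequality of (3.5),

$$f_{k+1}-f(x^*)\le q\,(f_k-f(x^*)),\qquad q=1-2m\kappa.$$

Here $q\in(0,1)$ because $m\le L$. Iterating gives the first estimate, and the left inequality of (3.5) gives the second. □

## 4. A numerical example

The proof of Lemma 3.1 in [7] has two gaps. This section locates them and is not needed for the results above.

First, that proof bounds (2.2) by $\|g_{k+1}\|/(\mu_1\|g_k\|)$, which omits a factor 2. Take $n=1$, $f(x)=3x^2$, $x_0=1$, $\delta=0.1$ and $\sigma=0.9$. The steplength $\alpha_0=1/4$ satisfies (1.3) and (1.4), and it gives

$$g_0=6,\qquad x_1=-\tfrac12,\qquad g_1=-3,\qquad s_0y_0=\tfrac{27}{2}.$$

Since $\beta_0^{PRP}=3/4>1/(2\mu_2)$, the test (2.1) fails and (2.2) is used. We obtain

$$\beta_0=\frac1{\mu_1}=\frac{2|g_1|}{\mu_1|g_0|},\qquad g_1d_1=-\left(1-\frac2{\mu_1}\right)g_1^2.$$

So the factor 2 is attained. Moreover, the descent constant $c=\min\{1-1/\mu_2,\,1-c_0/\mu_1\}$ given in that proof fails in this example whenever $\mu_2\ge\mu_1$, because $c_0<2$.

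Second, the inner induction in [7] assumes $\|d_k\|\le c_0\|g_k\|$. After a PRP step, however, only $\|d_k\|\le(1+1/\mu_2)\|g_k\|$ has been shown. This is weaker than the assumed bound when $\mu_2<1/(c_0-1)$, a choice that the algorithm allows.

The proof in Section 3 keeps the factor 2 and uses the same induction hypothesis after both kinds of step. The statement of the lemma in [7] asserts only that some constants $c$ and $c_1$ exist, so it remains true, as do both convergence theorems.

## 5. Conclusions

The directions of the Yuan–Lu–Wei method stay in the ball with center $-g_k$ and radius $\theta\|g_k\|$. This fact gives sufficient descent and the trust region bound for any steplengths. With the WWP search, it also gives global convergence under Assumption 3.1 and an R-linear rate for twice continuously differentiable, uniformly convex functions.

The curvature condition (1.4) served only to bound $\alpha_k$ from below. Hence, for $f$ bounded below, $\sum\|g_k\|^2<\infty$ holds for any other line search that ensures (1.3) and $\inf_k\alpha_k>0$.
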